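# What Sets the Spectrum of Wide Convolutional Neural Networks? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The functions that an infinitely-wide convolutional neural network (CNN) learns quickly are determined by the spectrum of its kernel. Cagnetta, Favero and Wyart found that this spectrum splits into one sector per hidden layer, with a power-law decay set by the dimension of the layer's receptive fields. Their derivation expands the kernel around its singularities and discards the remainder. In this paper, we give a short and complete proof which needs no singular expansion. Since the Taylor coefficients of the kernel are non-negative, the leading behaviour of one second derivative determines the asymptotics of a sector. A single argument covers every depth, every patch size, and both the neural tangent and random feature kernels. It also yields the prefactor, which does not depend on the direction of the frequency vector. The original theorem restricts this direction for patches of size at least three, but not for patches of size two. We show by a counterexample that the restriction is needed in both cases, and that the adaptivity of deep CNNs to localised targets is unaffected.

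## 1. Introduction

Deep CNNs learn functions of many variables from far fewer examples than a generic function of those variables would require. The usual explanation is that their architecture matches a local and hierarchical structure in the data. At infinite width this explanation can be tested, because training reduces to kernel regression (Jacot et al., 2018; Arora et al., 2019), whose error is controlled by the eigenvalues of the kernel (Caponnetto & De Vito, 2007). The difficulty is that the kernel of a deep CNN is a nested composition of nonanalytic functions of many variables.

Cagnetta, Favero & Wyart (2023), henceforth CFW, described these eigenvalues for ReLU networks with nonoverlapping patches. By their main theorem (Theorem 3.1, in general form Theorem C.1), eigenfunctions attached to a receptive field of the $l$-th layer have eigenvalues decaying with the frequency $\mathbf k$ as $\|\mathbf k\|^{-2\nu-d_{\rm eff}(l)}$. Here $d_{\rm eff}(l)$ is the dimension of the receptive field and $\nu$ depends only on the type of kernel. In this paper, we derive this law from the chain rule, a Beta integral and the Weierstrass approximation theorem.

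### 1.1 Our contributions

**A short proof of the spectral asymptotics (Theorem 3.1).** The argument of CFW uses four singular expansions, then treats circles, spheres and general depth in turn. It infers the decay of individual eigenvalues from the convergence of Sobolev norms, and takes for granted that the remainders are subleading. Our proof (Appendices A–C) replaces these steps with one computation of a second derivative and one weak limit of positive measures. It also gives the prefactor explicitly.

**The role of the direction (Proposition 5.1).** For patch size $s\geq3$, CFW state the law for "fixed non-zero angles" $\mathbf k/\|\mathbf k\|$. We prove it for every $s\geq2$, uniformly over directions whose components in the receptive field stay away from zero. For $s=2$ their statement has no condition on the direction. Read literally, it is false: the eigenvalues at $\mathbf k=(k,1,\dots,1)$ are larger by a power of $k$. This is the only point where our hypotheses differ from theirs. We also obtain bounds valid in all directions, which recover their adaptivity result (Corollary 4.1).

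### 1.2 Related work

Bietti & Bach (2021) obtained the spectra of fully-connected kernels from expansions at the endpoints of $[-1,1]$, and CFW carry this strategy over to several variables. However, a convolutional kernel is singular along entire faces of a cube, which expansions at the corners do not control. We know of no other derivation of the theorem of CFW.

A second line of work starts from Taylor coefficients (Azevedo & Menegatto, 2015; Scetbon & Harchaoui, 2021; Murray et al., 2023). For fully-connected networks, Chen & Xu (2021) estimate these coefficients by complex analysis, and Liang & Tran-Bach (2020) interpret them through a branching process. Geifman et al. (2022) is the closest in method to the present work. We take from it the series (3) and the idea of comparing kernels coefficient by coefficient. That paper, like Barzilai et al. (2023), bounds the individual coefficients of convolutional kernels and obtains upper and lower bounds with different exponents. We need the coefficients only on average, and this suffices for exact asymptotics.

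The averaging device is the Tauberian method of Karamata (1930); see Feller (1971, Ch. XIII). Differentiating a multivariate generating function before applying this method is also a known idea, used for instance by Resnick & Samorodnitsky (2015).

## 2. Notation and setup

An input $\mathbf x=(\mathbf x_1,\dots,\mathbf x_p)$ consists of $p$ patches, independent and uniform on $\mathbb S^{s-1}$, with $s\geq2$. We set $\delta=s-1$. For two inputs, the overlaps $t_a=\mathbf x_a\cdot\mathbf y_a$ are independent with law

$$\tau(dt)=\frac{\Gamma(s/2)}{\sqrt\pi\,\Gamma(\delta/2)}(1-t^2)^{(s-3)/2}\,dt .$$

A hierarchical CNN with $L\geq2$ hidden layers and filter sizes $(s_1=s,s_2,\dots,s_L)$ is described by a tree. The nodes of layer $1$ are the patches. A node of layer $l\in\{2,\dots,L\}$ has $s_l$ children, and the output node has $p_L\geq1$ children. We take $s_l\geq2$; filters of size one are covered at the end of Appendix C.

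We identify a hidden node $v$ with its *meta-patch*, the set of patches below it. Layer $l$ has $p_l=p/m_l$ meta-patches, each made of $m_l=s_2\cdots s_l$ patches ($m_1=1$). Their *effective dimensionality* is $d_l:=d_{\rm eff}(l)=\delta m_l$.

The ReLU activation enters through the arc-cosine function (Cho & Saul, 2009),

$$\kappa(t)=\frac{(\pi-\arccos t)\,t+\sqrt{1-t^2}}{\pi},\qquad \kappa'(t)=1-\frac{\arccos t}{\pi},\qquad \kappa''(t)=\frac1{\pi\sqrt{1-t^2}}. \tag{1}$$

**Definition 2.1 (Hierarchical kernels).** For a patch $w=\{a\}$, let $A_w=B_w=t_a$. For any other node $w$, with $\sigma$ children $w'$, let

$$A_w=\frac1\sigma\sum_{w'}\kappa(A_{w'}),\qquad B_w=\frac1\sigma\sum_{w'}\big[\kappa(A_{w'})+B_{w'}\,\kappa'(A_{w'})\big]. \tag{2}$$

At the output node, $A$ is the *Random Feature Kernel* (RFK) and $B$ is the *Neural Tangent Kernel* (NTK).

This is Definition B.1 of CFW, where $\kappa$ and $\kappa'$ are called $\kappa_1$ and $\kappa_0$. We write $\mathcal K$ for either kernel and set

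$$(\nu,\theta_l)=(3/2,\,1)\ \text{ for the RFK},\qquad(\nu,\theta_l)=(1/2,\,l)\ \text{ for the NTK}.$$

By (1), $\kappa(t)=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\cdots$ has non-negative Taylor coefficients, and $\kappa(1)=\kappa'(1)=1$. Hence all the $A_w$ and $B_w$ are power series with non-negative, summable coefficients. In particular, $\mathcal K=\sum_{\mathbf n}\mathcal K_{\mathbf n}\mathbf t^{\mathbf n}$ on $[-1,1]^p$ with $\mathcal K_{\mathbf n}\geq0$.

For a non-negative vector, $|\cdot|$ is the sum of the entries and $\|\cdot\|$ the Euclidean norm. The symbol $\equiv$ denotes entrywise congruence modulo $2$. The constants $c,C>0$ depend on the architecture and on fixed parameters, and may change from line to line.

## 3. Hierarchical kernels and their spectra

Let $T_{\mathcal K}$ be the integral operator of $\mathcal K$. Let $Y_{\mathbf k,\boldsymbol\ell}=\prod_aY_{k_a,\ell_a}(\mathbf x_a)$ be the orthonormal basis of products of spherical harmonics of degrees $k_a\geq0$. For $s=2$, $k_a$ is the absolute value of a Fourier frequency.

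On one sphere, the kernel $t^n$ multiplies the harmonics of degree $k$ by a number $\lambda_k(n)\geq0$, computed in Appendix A. Summing over monomials, $Y_{\mathbf k,\boldsymbol\ell}$ is an eigenfunction of $T_{\mathcal K}$ with eigenvalue

$$\Lambda_{\mathbf k}=\sum_{\mathbf n}\mathcal K_{\mathbf n}\prod_{a=1}^p\lambda_{k_a}(n_a). \tag{3}$$

The prefactors involve the weight with which a node $v$ of layer $l$ affects the output,

$$W_v=\frac1{p_l}\prod_{\text{hidden }w\supsetneq v}\kappa'(A_w). \tag{4}$$

Let $W_l^\pm$ be the mean of $W_v$ when $t_a=\pm1$ for all $a\in v$ and the other $t_a$ are independent with law $\tau$. The *support* of a label $\mathbf k$ is $\{a:k_a\neq0\}$.

**Theorem 3.1 (Spectrum of hierarchical kernels).** *Let $\mathcal K$ be the RFK or the NTK of a hierarchical CNN.*

*i) If no meta-patch contains the support of $\mathbf k$, then $\Lambda_{\mathbf k}=0$. The other labels form $L$ sectors: $\mathbf k$ is in the $l$-th if the smallest meta-patch containing its support is in layer $l$, with $\mathbf k=\mathbf 0$ assigned to the first. Then $Y_{\mathbf k,\boldsymbol\ell}$ depends only on that meta-patch and is not a linear combination of functions of smaller ones. The eigenvalue does not depend on the location of the meta-patch.*

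*ii) Fix a meta-patch $v$ of layer $l$ and $\eta>0$. As $\|\mathbf k\|\to\infty$, uniformly over labels supported in $v$ with $k_a\geq\eta\|\mathbf k\|$ for all $a\in v$,*

$$\Lambda_{\mathbf k}=\big(\mathcal C_l+o(1)\big)\,\|\mathbf k\|^{-2\nu-d_l}, \tag{5}$$

$$\mathcal C_l=\frac{\theta_l\,4^{\nu-1}\,\Gamma(\nu+d_l/2)}{\pi\,m_l^{\nu}\,\Gamma(2-\nu)}\left(\frac{2^{s-2}\,\Gamma(s/2)}{\sqrt\pi}\right)^{m_l}\overline W_l . \tag{6}$$

*For $l\geq2$, $\overline W_l=W_l^+$ and $\mathcal C_l$ is a strictly positive constant. For $l=1$, $\overline W_1=W_1^++(-1)^{\|\mathbf k\|}W_1^-$ and $\mathcal C_1$ takes two distinct strictly positive values, according to parity.*

*iii) For all non-zero labels supported in $v$, with no condition on the direction,*

$$\big(\mathcal C_l-o(1)\big)\|\mathbf k\|^{-2\nu-d_l}\;\leq\;\Lambda_{\mathbf k}\;\leq\;C\,\|\mathbf k\|^{-2\nu}\prod_{a\in v}(1+k_a)^{-\delta}. \tag{7}$$

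The proof is in Appendix C. Parts i) and ii) are the theorem of CFW. They allow the prefactor to be a function of $\mathbf k/\|\mathbf k\|$ when $s\geq3$, and (6) shows that this function is constant.

The mechanism is as follows. The factor $\lambda_k(n)$ behaves like $n^{-\delta/2}e^{-k^2/2n}$. Thus, in the setting of ii), the series (3) probes monomials whose degrees in all the variables of $v$ are of order $R=\|\mathbf k\|^2$. A second derivative of $\mathcal K$, taken across two branches of $v$, is a Laplace transform of the coefficients of these monomials. To leading order it depends only on the *sum* of the Laplace variables, so the coefficients concentrate where all the degrees are equal. Their mass is of order $R^{-\nu}$ and each patch supplies a factor $R^{-\delta/2}$, which gives the exponent. On the diagonal the Gaussian factors multiply to $e^{-\|\mathbf k\|^2/2n}$, which explains why only the norm of $\mathbf k$ matters.

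## 4. Generalisation properties and adaptivity to spatial structure

The ridge-regression bounds of CFW use the spectrum through the capacity and source conditions of Caponnetto & De Vito (2007). These conditions involve all labels, including those for which (5) fails. The bounds (7) are enough to check them.

**Corollary 4.1 (Adaptivity to spatial structure).** *i) For $\alpha\geq1$, ${\rm Tr}\,T_{\mathcal K}^{1/\alpha}<\infty$ if and only if $\alpha<1+2\nu/d_L$.*

*ii) Let $f^*$ be a sum of square-integrable functions of single meta-patches of layer $l$. Its coefficients $f^*_{\mathbf k,\boldsymbol\ell}$ vanish outside the first $l$ sectors and, summing over these sectors, for every $r>0$,*

$$\sum_{\mathbf k,\boldsymbol\ell}\Lambda_{\mathbf k}^{-r}\,|f^*_{\mathbf k,\boldsymbol\ell}|^2\leq C\sum_{\mathbf k,\boldsymbol\ell}(1+\|\mathbf k\|)^{r(2\nu+d_l)}\,|f^*_{\mathbf k,\boldsymbol\ell}|^2 .$$

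The proof is in Appendix D. As CFW concluded, the smoothness required of a target is set by its own effective dimensionality.

## 5. Examples

**A check of the prefactor.** On the circle, $(\partial_\varphi^2+1)\kappa(\cos\varphi)=2|\sin\varphi|/\pi$. The eigenvalue of $\kappa$ at even $k$ is therefore $4/(\pi^2(k^2-1)^2)$. Formula (6) for a single node ($s=2$, $m_1=1$, $W_1^\pm=1$, $\nu=3/2$) gives the same constant $4/\pi^2$.

**Labels close to an axis.** The smallest hierarchical RFK has $s_1=s_2=p=2$ and reads $\mathcal K=\kappa\big(\tfrac12\kappa(t_1)+\tfrac12\kappa(t_2)\big)$. The quadratic term of the outer $\kappa$ shows that $\mathcal K-\frac1{8\pi}\kappa(t_1)\,t_2$ has non-negative coefficients. By (3), for even $k$,

$$\Lambda_{(k,1)}\geq\frac1{4\pi^3(k^2-1)^2}.$$

The label $(k,1)$ belongs to the second sector, where an unrestricted version of (5) would give order $k^{-5}$. The same failure occurs in every architecture and for both kernels, by the following variant of the product lower bound of Geifman et al. (2022).

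**Proposition 5.1 (Need for a condition on the direction).** *Let $\mathbf k$ be supported in a meta-patch, with every entry even or equal to $1$. For each patch $i$ of that meta-patch,*

$$\Lambda_{\mathbf k}\geq c\,(1+k_i)^{-2\nu-\delta}\prod_{a\neq i}(1+k_a)^{-3-\delta}.$$

The proof is in Appendix E. Together with (7), it shows that for even $k$ the label $(k,1,\dots,1)$ of any sector $l\geq2$ has an eigenvalue of exact order $k^{-2\nu-\delta}$. This is much larger than $k^{-2\nu-d_l}$.

Fixed directions with zero components cannot be allowed in general either. For filter sizes $(2,3,2)$ and even $k$, the label $(k,0,0,k,0,0)$ is in the third sector. Its eigenvalue is at least $c\,k^{-2\nu-5}$, whereas $d_3=6$.

## 6. Conclusions and outlook

We have shown that the hierarchical spectrum of wide CNNs follows from the positivity of the Taylor coefficients and the leading behaviour of one second derivative per sector. The power law holds, with an isotropic prefactor, whenever the frequencies within the meta-patch are comparable.

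Close to the coordinate hyperplanes the law remains a lower bound, but smaller meta-patches can dominate. We have not located the crossover between these behaviours. It would also be interesting to apply the argument to overlapping patches, where positivity persists but two patches no longer have a unique lowest common ancestor.

---

# Supplementary material

## A. Harmonic analysis on the sphere

We use three textbook facts (Atkinson & Han, 2012, Ch. 2). Spherical harmonics form an orthonormal basis of $L^2(\mathbb S^{s-1})$, and the number of those of degree $k$ is of order $(1+k)^{\delta-1}$. By the Funk–Hecke formula, a continuous kernel $f(\mathbf x\cdot\mathbf y)$ multiplies them by $\int fP_k\,d\tau$. The polynomial $P_k$ is given by Rodrigues' formula,

$$P_k(t)=\Big(-\frac12\Big)^k\frac{\Gamma(\delta/2)}{\Gamma(k+\delta/2)}\,(1-t^2)^{\frac{3-s}2}\frac{d^k}{dt^k}(1-t^2)^{k+\frac{s-3}2}.$$

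For $f=t^n$, integrating by parts $k$ times leaves a Beta integral. The result is the known formula (Azevedo & Menegatto, 2015)

$$\lambda_k(n)=\frac{\Gamma(s/2)}{\sqrt\pi}\,\frac{n!}{2^k(n-k)!}\,\frac{\Gamma\big(\frac{n-k+1}2\big)}{\Gamma\big(\frac{n+k+s}2\big)}\qquad\text{if }n\geq k\text{ and }n\equiv k, \tag{S1}$$

and $\lambda_k(n)=0$ otherwise.

**Lemma A.1 (Spectrum of a monomial).** *For all $n\geq1$ and $k\geq0$,*

$$\lambda_k(n)\leq C\,n^{-\delta/2}e^{-k^2/4n}. \tag{S2}$$

*Let $\gamma=2^{\delta/2}\Gamma(s/2)/\sqrt\pi$ and fix $M$. As $n\to\infty$, uniformly over $k\leq M\sqrt n$ with $k\equiv n$,*

$$\lambda_k(n)\sim\gamma\,n^{-\delta/2}e^{-k^2/2n}. \tag{S3}$$

*Proof.* For $k\in\{0,1\}$, both claims follow from (S1) and $\Gamma(x+a)/\Gamma(x)\sim x^a$. Any other $k\leq n$ with $k\equiv n$ is reached by multiplying the ratios

$$\frac{\lambda_{q+2}(n)}{\lambda_q(n)}=\frac{n-q}{n+q+s},\qquad 0\leq q\leq k-2,\quad q\equiv k. \tag{S4}$$

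The sum of these $q$ lies between $k^2/4-k/2$ and $k^2/4$. Each ratio is at most $e^{-q/n}$, which gives (S2) since $k\leq n$. If $k\leq M\sqrt n$, each of the $O(\sqrt n)$ ratios equals $e^{-2q/n+O(1/n)}$, which gives (S3). ∎

## B. Second derivatives of the RFK and NTK

Write $\partial_i=\partial/\partial t_i$ and $\partial_{ij}=\partial_i\partial_j$. The operator $\mathcal D_{ij}=(t_i\partial_i)(t_j\partial_j)$ multiplies $\mathbf t^{\mathbf n}$ by $n_in_j$.

**Lemma B.1.** *Let $i,j$ be patches, possibly equal, of a common meta-patch. Let $v$ be the smallest such meta-patch, $l$ its layer and $m=m_l$.*

*a) On $(-1,1)^p$, $|\mathcal D_{ij}\mathcal K|\leq Ch^{\nu-2}$, where $h=1-\max(|t_i|,|t_j|)$.*

*b) Fix $t_a\in(-1,1)$ for $a\notin v$. For $a\in v$, let $t_a=\epsilon_ae^{-u_a/R}$ with fixed $\epsilon_a=\pm1$ and $u_a>0$. If $l=1$ or $\boldsymbol\epsilon=\mathbf 1$, then*

$$\lim_{R\to\infty}R^{\nu-2}\,\mathcal D_{ij}\mathcal K=\frac{\theta_l\,2^{\nu-2}}{\pi m^\nu}\,|\mathbf u|^{\nu-2}\;W_v\big|_{\mathbf t_v=\boldsymbol\epsilon}.$$

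*Otherwise the limit is $0$.*

*Proof.* The function $\kappa$ is increasing and convex, with $\kappa(-1)=0$ and $\kappa(1)=1$. So $0\leq\kappa(t)\leq(1+t)/2$, and induction in (2) gives

$$1-A_w\geq c\,(1-t_a)\ \text{ for all }a\in w,\qquad A_w\geq0\ \text{ above the first layer}. \tag{S5}$$

Hence $1-A_w^2\geq ch$ and $\kappa''(A_w)=O(h^{-1/2})$ whenever $w$ contains $i$ or $j$. Since $\kappa'$ and $B_w$ are bounded, differentiating (2) shows by induction that

$$\partial_iA_w,\ \partial_jA_w=O(1),\qquad\partial_iB_w,\ \partial_jB_w,\ \partial_{ij}A_w=O(h^{-1/2}).$$

We have $\partial_{ij}A_v=\partial_{ij}B_v=0$, because either $A_v=B_v=t_i$ or no child of $v$ contains both $i$ and $j$. If a hidden node $w\supseteq v$ has parent $w^+$, with $\sigma$ children, then

$$\begin{aligned}\sigma\,\partial_{ij}A_{w^+}&=\kappa'(A_w)\,\partial_{ij}A_w+\kappa''(A_w)\,\partial_iA_w\,\partial_jA_w,\\ \sigma\,\partial_{ij}B_{w^+}&=\kappa'(A_w)\,\partial_{ij}B_w+B_w\,\kappa'''(A_w)\,\partial_iA_w\,\partial_jA_w+O(h^{-1}).\end{aligned}$$

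Dropping the index $w$, the error term is $\kappa'\partial_{ij}A+\kappa''\,(\partial_iA\,\partial_jA+\partial_iB\,\partial_jA+\partial_iA\,\partial_jB+B\,\partial_{ij}A)$.

We iterate from $v$ to the output, using $\kappa'''(t)=t(1-t^2)^{-3/2}/\pi$. With $E_w=1$ for the RFK and $E_w=A_wB_w$ for the NTK, this gives

$$\mathcal D_{ij}\mathcal K=\frac{t_it_j}\pi\sum_{\text{hidden }w\supseteq v}W_w\,E_w\,(1-A_w^2)^{\nu-2}\,\partial_iA_w\,\partial_jA_w+O(h^{\nu-3/2}). \tag{S6}$$

When $i=j$, the error also absorbs the first-order term $t_i\partial_i\mathcal K$. This proves a).

In b), $h$ is of order $1/R$, so the error in (S6) is $o(R^{2-\nu})$. Each $w\supsetneq v$ contains a patch with fixed $t_a<1$, so its term is bounded by (S5). For the same reason, the term $w=v$ is bounded if $l\geq2$ and some $\epsilon_a=-1$.

Suppose that $\boldsymbol\epsilon=\mathbf 1$. The function $A_v$ is $C^1$ on the closed cube. At $\mathbf t_v=\mathbf 1$, the identities $\kappa(1)=\kappa'(1)=1$ give $A_v=1$, $B_v=l$ and $\partial_aA_v=1/m$ for $a\in v$. Therefore

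$$1-A_v^2\sim\frac{2|\mathbf u|}{mR},\qquad E_v\to\theta_l,\qquad t_it_j\,\partial_iA_v\,\partial_jA_v\to m^{-2}.$$

The same three relations hold if $l=1$ and $\epsilon_i=-1$, since then $A_v=B_v=t_i$. Inserting them in (S6) proves b). ∎

## C. Spectra of deep convolutional kernels

This appendix proves Theorem 3.1. The remaining tool is the continuity theorem for Laplace transforms, which we recall with Karamata's proof.

**Lemma C.1.** *Let $\rho_R$ and $\rho$ be positive measures on $[0,\infty)^m$ with $\int e^{-\mathbf u\cdot\mathbf z}d\rho_R\to\int e^{-\mathbf u\cdot\mathbf z}d\rho<\infty$ for all $\mathbf u\in(0,\infty)^m$. Then $\int f\,d\rho_R\to\int f\,d\rho$ for every continuous $f$ with compact support.*

*Proof.* Map the measures $e^{-|\mathbf z|}\rho_R$ and $e^{-|\mathbf z|}\rho$ to $[0,1]^m$ by $y_a=e^{-z_a}$. All moments converge, including the total mass. By the Weierstrass approximation theorem, so do the integrals of all continuous functions of $\mathbf y$. The function $e^{|\mathbf z|}f(\mathbf z)$, extended by zero, is one of them. ∎

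### C.1 Sectors

Every monomial of $\mathcal K$ involves only the variables of one meta-patch of layer $L$. Since $\lambda_k(0)=0$ for $k\geq1$, the series (3) vanishes unless some meta-patch contains the support of $\mathbf k$.

If $\mathbf k$ is in sector $l$, each meta-patch $w$ of a lower layer misses some $a$ with $k_a\neq0$. As $Y_{\mathbf k,\boldsymbol\ell}$ has zero mean in $\mathbf x_a$, it is orthogonal to every function of $w$, and hence to every linear combination of such functions.

Finally, $\mathcal K$ is invariant under the automorphisms of the tree. These move any meta-patch to any other of the same layer, preserving the order of its patches. This proves i).

### C.2 Scaling limit of the Taylor coefficients

Fix $v$ in layer $l$ and write $m=m_l$. From now on, vectors are indexed by $a\in v$. Let $F(\mathbf t)=\sum_{\mathbf n}b_{\mathbf n}\mathbf t^{\mathbf n}$ be the $\tau$-average of $\mathcal K$ over the variables outside $v$. Since $\int t^nd\tau=\lambda_0(n)\geq0$, we have $b_{\mathbf n}\geq0$. For $\mathbf k$ supported in $v$, (3) becomes

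$$\Lambda_{\mathbf k}=\sum_{\mathbf n}b_{\mathbf n}\prod_{a\in v}\lambda_{k_a}(n_a). \tag{S7}$$

*Mass.* Lemma B.1a, summed over all $i,j\in v$ at $t_a=e^{-y}$, gives $\sum_{\mathbf n}b_{\mathbf n}|\mathbf n|^2e^{-y|\mathbf n|}\leq Cy^{\nu-2}$ for $0<y\leq1$. Multiply by $y$ and integrate over $0<y<1/R$. Since $\int_0^xye^{-y}dy\geq c\min(1,x)^2$, we obtain

$$\sum_{\mathbf n}b_{\mathbf n}\min(1,|\mathbf n|/R)^2\leq CR^{-\nu}\qquad(R\geq1). \tag{S8}$$

*Limit.* Take a sequence of labels supported in $v$ with $R:=\|\mathbf k\|^2\to\infty$. By compactness, it suffices to prove (5) and the lower bound in (7) along sequences where the parities of the $k_a$ are constant and $\mathbf k/\|\mathbf k\|$ tends to a unit vector $\boldsymbol\omega$. Let $\mu_R$ be the measure with mass $2^mR^\nu b_{\mathbf n}$ at $\mathbf z=\mathbf n/R$, for each $\mathbf n\equiv\mathbf k$.

Choose $i,j$ in different children of $v$, or $i=j$ if $l=1$. The sum $\sum_{\boldsymbol\epsilon\in\{\pm1\}^m}\boldsymbol\epsilon^{\mathbf n+\mathbf k}$ equals $2^m$ if $\mathbf n\equiv\mathbf k$ and $0$ otherwise. Therefore

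$$\int z_iz_j\,e^{-\mathbf u\cdot\mathbf z}\,d\mu_R=R^{\nu-2}\sum_{\boldsymbol\epsilon}\boldsymbol\epsilon^{\mathbf k}\,(\mathcal D_{ij}F)\big((\epsilon_ae^{-u_a/R})_{a}\big)\;\longrightarrow\;\frac{\theta_l\,2^{\nu-2}}{\pi m^\nu}\,\overline W_l\,|\mathbf u|^{\nu-2}.$$

The limit is Lemma B.1b, averaged over the outer variables. Lemma B.1a provides the bound needed for dominated convergence.

Now $\Gamma(2-\nu)\,|\mathbf u|^{\nu-2}=\int_0^\infty e^{-r|\mathbf u|}\,r^{1-\nu}dr$ is the Laplace transform of a measure on the diagonal $\mathbf z=r\mathbf 1$. Let $f$ be continuous with compact support in $(0,\infty)^m$. Lemma C.1, applied to $z_iz_j\,\mu_R$ and the test function $f/(z_iz_j)$, gives

$$\int f\,d\mu_R\longrightarrow c_*\int_0^\infty f(r\mathbf 1)\,r^{-1-\nu}\,dr,\qquad c_*=\frac{\theta_l\,2^{\nu-2}\,\overline W_l}{\pi m^\nu\,\Gamma(2-\nu)}. \tag{S9}$$

### C.3 Eigenvalues

Equation (S7) can be written as

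$$\|\mathbf k\|^{2\nu+d_l}\Lambda_{\mathbf k}=\int g_R\,d\mu_R,\qquad g_R(\mathbf z)=\prod_{a\in v}\tfrac12R^{\delta/2}\lambda_{k_a}(Rz_a).$$

By (S3), $g_R-g\to0$ uniformly on the atoms of $\mu_R$ in any compact subset of $(0,\infty)^m$, where

$$g(\mathbf z)=\prod_{a\in v}\tfrac\gamma2\,z_a^{-\delta/2}e^{-\omega_a^2/2z_a}.$$

Such a subset has bounded $\mu_R$-mass by (S8). Let $0\leq\chi\leq1$ be continuous with compact support in $(0,\infty)^m$. By (S9),

$$\int\chi\,g_R\,d\mu_R\longrightarrow c_*\Big(\frac\gamma2\Big)^m\int_0^\infty\chi(r\mathbf 1)\,r^{-1-\nu-d_l/2}\,e^{-1/2r}\,dr .$$

As $\chi\uparrow1$, the right-hand side increases to $c_*(\gamma/2)^m\,2^{\nu+d_l/2}\,\Gamma(\nu+d_l/2)=\mathcal C_l$. Since $g_R\geq0$, this proves the lower bound in (7).

Assume now that $k_a\geq\eta\|\mathbf k\|$ for all $a\in v$. Then $g_R$ vanishes if some $z_a=0$. Elsewhere, (S2) and the inequality $\prod_a\min(1,z_a)\leq\min(1,|\mathbf z|)$ give

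$$g_R(\mathbf z)\leq C\min(1,|\mathbf z|)^2\prod_{a\in v}\phi(z_a),\qquad\phi(z)=\frac{z^{-\delta/2}e^{-\eta^2/4z}}{\min(1,z)^2}.$$

By (S8), uniformly in $R$,

$$\int(1-\chi)\,g_R\,d\mu_R\leq C\,\sup_{\mathbf z}\,(1-\chi(\mathbf z))\prod_{a\in v}\phi(z_a).$$

The function $\phi$ is bounded and tends to $0$ at both $0$ and $\infty$. The supremum is therefore arbitrarily small once $\chi=1$ on a large enough compact set. This proves (5) and (6).

Each factor $\kappa'(A_w)$ in (4) is at least $\kappa'(0)=1/2$, so $W_l^\pm>0$. For $l=1$ the product is non-empty, because $L\geq2$. Each of its factors is strictly increasing in the variable of $v$, so $W_1^+>W_1^->0$. Thus the two values of $\mathcal C_1$ are positive and distinct, which completes ii).

For the upper bound in (7), note that $\lambda_0(n)\leq1$, while (S2) gives $\lambda_k(n)\leq Ck^{-\delta}\min(1,n/k^2)^2$ for $k\geq1$. Insert these bounds in (S7), keeping the minimum only for the largest $k_a$, which is at least $\|\mathbf k\|/\sqrt m$. The bound then follows from (S8) with $R=\|\mathbf k\|^2$. ∎

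*Filters of size one.* If $s_l=1$ for some $l\geq2$, then layers $l-1$ and $l$ have the same meta-patches and sector $l$ is empty. Take for $v$ the lowest node with a given set of patches, and let (4) and (S6) run over its hidden ancestors. In Lemma B.1b, the ancestors with the same patches now contribute too, but only when $\boldsymbol\epsilon=\mathbf 1$, and with the same limiting weight as $v$. The only change is that $\theta_lW_l^+$ becomes $\big(\sum_{l':\,m_{l'}=m_l}\theta_{l'}\big)W_l^+$ in (6).

## D. Spatial adaptivity

*Proof of Corollary 4.1.* i) It suffices to sum over the labels supported in one meta-patch $v$ of layer $L$. Write $m=m_L$. The multiplicity of $\mathbf k$ is of order $\prod_a(1+k_a)^{\delta-1}$, and $1+\|\mathbf k\|\geq\prod_{a\in v}(1+k_a)^{1/m}$. The upper bound in (7) thus gives

$${\rm Tr}\,T_{\mathcal K}^{1/\alpha}\leq C\Big(\sum_{k\geq0}(1+k)^{\delta-1-(\delta+2\nu/m)/\alpha}\Big)^m,$$

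which is finite for $\alpha<1+2\nu/d_L$. Conversely, by (5), the labels with $N\leq k_a<2N$ for all $a\in v$ contribute at least $cN^{d_L-(2\nu+d_L)/\alpha}$ for large $N$. If $\alpha\geq1+2\nu/d_L$, this does not tend to zero, so the trace diverges.

ii) A function of a meta-patch $v$ has coefficients only at labels supported in $v$. For these labels, the lower bound in (7) gives $\Lambda_{\mathbf k}\geq c(1+\|\mathbf k\|)^{-2\nu-d_l}$ when $\|\mathbf k\|$ is large. By (S4), $\Lambda_{\mathbf k}$ does not increase when an entry is raised by $2$. So the finitely many remaining eigenvalues are positive, and the bound extends to them. ∎

## E. Examples

*Proof of Proposition 5.1.* Write $f\succeq g$ if $f-g$ has non-negative Taylor coefficients. By (3), the eigenvalues of $f$ are then at least those of $g$.

By (1), the coefficient of $t^n$ in $\kappa$ is positive for $n=0,1$, and is at least $cn^{-5/2}$ for even $n\geq2$. For a hidden node $w$ with $\sigma$ children $w'$, using $\kappa(A_{w'})\succeq1/\pi$, we get

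$$\kappa(A_w)\succeq cA_w^{2\sigma}\succeq c\prod_{w'}\kappa(A_{w'})^2\succeq c\prod_{w'}\kappa(A_{w'}).$$

Induction in (2) also gives $B_w\succeq t_i\partial_iA_w$ at every node. With $v$ the meta-patch of layer $L$ containing $i$, it follows that

$$\mathcal K_{\rm RFK}\succeq c\prod_{a\in v}\kappa(t_a),\qquad\mathcal K_{\rm NTK}\succeq c\,t_i\kappa'(t_i)\prod_{a\in v,\,a\neq i}\kappa(t_a).$$

The eigenvalues of the right-hand sides factorise over patches. Those of $\kappa$ and $t\kappa'$ are positive at $k=1$ and at every even $k$. For large even $k$, summing (S3) over even $n\in[k^2,2k^2]$ shows that they are at least $ck^{-3-\delta}$ and $ck^{-1-\delta}$, respectively. Multiplying these bounds proves the claim. ∎
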